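# Reusing Nash Priors in Zero-Sum Stochastic Games: An Asymptotically Sharp Threshold for Synchronous Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Soft Nash Q² algorithm of Guan, Zhang and Tsiotras saves linear programs by reusing a Nash policy pair, as a prior, for many Q-function updates. We determine how far this saving can go when updates are synchronous and the discount factor $\gamma$ is close to one. With learning rate $\alpha$ and a new prior every $M$ steps, the stability boundary is asymptotically
$$\alpha(M-1)=\pi\sqrt{(1-\gamma)/6}.$$
Below it, with vanishing inverse temperatures, the iteration converges in every finite game. Above it, some finite game has an attracting cycle that no temperature schedule removes. The same constant governs synchronous learning from samples. We also show that the best schedule of prior updates, adaptive or not, saves a factor of order $1+\sqrt{1-\gamma}/\alpha$ over Minimax-Q at the same constant learning rate. This comparison is for exact expectations and high accuracy, in the worst case over games and initial Q-functions.

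## 1 Introduction

Shapley's method [2] and its learning version, Minimax-Q [3], solve a matrix game for every backup in a zero-sum stochastic game. With a small learning rate, consecutive matrix games are nearly equal, so it is natural to reuse their solutions. The Soft Nash Q² algorithm (SNQ2) of Guan, Zhang and Tsiotras [1] computes Nash policies occasionally and, in between, backs up the Q-function with soft policies that use them as priors. Its saving is set by the time between prior updates, which [1] tunes by a heuristic schedule.

The theory in [1] does not say how long this time may be. It assumes that the map from Q-functions to Nash policies is globally Lipschitz. This fails whenever an agent has two actions: take two Q-functions with different strict saddle points and scale both toward zero.

Evaluating a frozen policy pair has a long history. The method of Pollatschek and Avi-Itzhak [4] evaluates it completely, and van der Wal [5] showed that this need not converge. Badger, Huang and Petrik [6] showed that the Filar–Tolwinski line search does not repair it. Convergent variants add lookahead [7], auxiliary iterates [8, 9], or residual tests with corrective steps [6]. These results do not locate the stability boundary of the unmodified update with a learning rate. A direct contraction estimate gives convergence when $\alpha(M-1)$ is at most of order $1-\gamma$, which turns out to be far from the truth.

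Our method comes from the theory of Krasnosel'skii–Mann iterations. Building on Baillon and Bruck [10], Bravo and Cominetti [11] bounded distances between iterates by optimal transport and built extremal examples from dual potentials. Such recursive bounds were extended to inexact iterations in [12] and to Lipschitz maps in [13]. We borrow both the transport recursion and the use of potentials. The estimate in [12] already suggests the order $\sqrt{1-\gamma}$ on the convergent side. Here the errors are generated by the algorithm itself. We compute their exact asymptotic amplification and construct finite games in which they sustain themselves.

**Contributions.** For synchronous updates and $\gamma$ close to one: (1) we find the critical prior update period, including its leading constant; (2) we construct attracting cycles beyond it, for all temperatures; (3) we prove a lower bound on the number of prior updates under every schedule at a constant learning rate, and match it with a fixed period; and (4) we show that the threshold persists under sampling.

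## 2 Background

**Zero-sum stochastic games.** A game is a tuple $\langle\mathcal S,\mathcal A^{\rm pl},\mathcal A^{\rm op},\mathcal T,\mathcal R,\gamma\rangle$ with finite state and action sets. The Player maximizes the discounted reward and the Opponent minimizes it. We view $Q(s)$ as a matrix whose rows belong to the Player. All norms are sup-norms. For a policy pair $\rho$, let
$$\Gamma_1(Q,\rho)(s,a^{\rm pl},a^{\rm op})=\mathcal R(s,a^{\rm pl},a^{\rm op})+\gamma\sum_{s'}\mathcal T(s'|s,a^{\rm pl},a^{\rm op})\,\rho^{\rm pl}(s')^{\mathsf T}Q(s')\rho^{\rm op}(s').$$
Thus $\Gamma_1(Q,\rho)=\mathcal R+\gamma P_\rho Q$ for a stochastic matrix $P_\rho$.

**Nash equilibrium.** Let $\Gamma_{\rm Nash}Q$ be any policy pair that solves the matrix game $Q(s)$ at every state. Shapley's operator $\mathcal BQ=\Gamma_1(Q,\Gamma_{\rm Nash}Q)$ is a $\gamma$-contraction. Its fixed point $Q^\star$ is the Q-function of every Nash equilibrium [2]. Throughout,
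$$\delta=1-\gamma,\qquad h_\star=\pi\sqrt{\delta/6}.$$

## 3 Limits of Sequential Policy Approximation

### 3.1 The Iteration

Given $Q_0$, a learning rate $\alpha\in(0,1]$ and update times $0=t_0<t_1<\cdots$, iteration $t$ has two steps.

**Step 1.** If $t$ is an update time, set the prior to $\rho\leftarrow\Gamma_{\rm Nash}Q_t$. This costs one matrix game per state.

**Step 2.** For each agent, form the soft policy $\pi_t(a|s)\propto\rho(a|s)\exp(\beta_tf_t(s,a))$. Then set
$$Q_{t+1}=(1-\alpha)Q_t+\alpha\,\Gamma_1(Q_t,\pi_t).\tag{1}$$

Here $\beta_t\ge0$ is the inverse temperature, and each agent's scores $f_t$ are arbitrary but bounded uniformly in $t$. In [1] the scores are signed soft marginals of a second Q-function. They are bounded because a log-sum-exp average lies between its smallest and largest arguments.

With $\alpha=1$ and a fixed period, (1) includes the standard SNQ2 algorithm. With $\alpha<1$, it is the synchronous expected form of the learning rule in [1]. The implementation in [1] updates one entry at a time and inserts occasional exact minimax backups; we do not model these two features. It also starts from $Q_0=0$. We allow every $Q_0$, and our lower bounds use this freedom.

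### 3.2 The Critical Period

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\delta_0>0$ such that the following hold for all $\delta\le\delta_0$, $\alpha\in(0,1]$ and $M\ge1$, with $t_k=kM$.*

*(a) If $\alpha(M-1)\le(1-\varepsilon)h_\star$ and $\beta_t\to0$, then $Q_t\to Q^\star$ in every game and from every $Q_0$.*

*(b) If $\alpha(M-1)\ge(1+\varepsilon)h_\star$, there are a game and a nonempty open set of $Q_0$ from which $Q_t$ approaches a nonconstant periodic orbit, for all $\beta_t$ and $f_t$. Infinitely many of the priors are not Nash equilibria of the game.*

*Proof sketch.* Between prior updates, (1) makes one averaged Shapley step with an error. Relative to the residual $\mathcal BQ-Q$, this error is at most about $\alpha(M-1)/2$. In turn, errors of size one can sustain residuals of size about $2/h_\star$, and no more. The threshold is where the product of these factors equals one. The number $\pi$ enters through the variance $\pi^2/3$ of the difference of two oppositely ordered exponential random variables. Complete proofs of all three theorems are in the appendices. ∎

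### 3.3 Arbitrary Schedules

One might hope to do better by choosing the update times dynamically. The next result gives a single game that is hard for all choices at once. It therefore covers randomized rules and rules that know the game.

**Theorem 2.** *There is $\delta_0>0$ such that the following hold for all $\delta\le\delta_0$ and $\alpha\in(0,1]$.*

*(a) For every $T$ there are a game with $4\lceil\delta^{-1/2}\rceil$ states, whose action sets depend on $T$, and a $Q_0\ne Q^\star$ with the following property. For all update times, temperatures and scores, and all $t\le T$,*
$$\|Q_t-Q^\star\|\ge\tfrac13\,e^{-800K\delta(\alpha+\sqrt\delta)}\,\|Q_0-Q^\star\|,$$
*where $K$ is the number of prior updates before time $t$.*

*(b) Let $\beta_t=0$ and use the fixed period $M=1+\lfloor h_\star/(2\alpha)\rfloor$. In every game, for all $Q_0$ and $K$,*
$$\|Q_{KM}-Q^\star\|\le5\,\delta^{-3/2}\,e^{-K\delta(\alpha+\sqrt\delta)/50}\,\|Q_0-Q^\star\|.$$

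Suppose the error must be multiplied by at most $\varepsilon\le\delta$ in every game, within a step budget that may be arbitrarily large but does not depend on the game. By Theorem 2, the optimal number of prior updates is
$$\Theta\!\left(\min\left\{\frac1{\alpha(1-\gamma)},\ \frac1{(1-\gamma)^{3/2}}\right\}\log\frac1\varepsilon\right).$$
The expected Minimax-Q update contracts by $1-\alpha\delta$, with equality in a game with one state and one action pair. The best saving at the same learning rate is therefore $\Theta(1+\sqrt\delta/\alpha)$. The exponent $3/2$ is a cost of freezing policies at small learning rates, since Shapley's method needs only $O(\delta^{-1}\log(1/\varepsilon))$ rounds.

## 4 Learning from Samples

We now let the learning rates $\alpha_t\in(0,1]$ be deterministic, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. At each step, a fresh next state is drawn for every state and action pair, and it replaces the expectation in $\Gamma_1$. The soft policies depend only on the past. The prior is updated as soon as the learning rates used since its last update sum to at least $\tau>0$.

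**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $\delta_0>0$ such that the following hold for $\delta\le\delta_0$.*

*(a) If $\tau\le(1-\varepsilon)h_\star$ and $\beta_t\to0$, then $Q_t\to Q^\star$ almost surely, in every game and from every $Q_0$.*

*(b) If $\tau\ge(1+\varepsilon)h_\star$, there are a game, a $Q_0$ and a constant $C$ such that, for all learning rates as above and all temperatures and scores, $Q_t$ fails to converge with probability at least $1-C\sum_t\alpha_t^2$.*

For comparison, the default period in [1] allows about $1/\alpha_0$ updates per entry when episodes have full length and visits are uniform. Its synchronous counterpart is $\tau\approx1$, which is above the threshold for $\gamma$ close to one.

## 5 Conclusions and Future Work

As $\gamma\to1$, synchronous learning can safely reuse a Nash prior for a total learning rate of about $\pi\sqrt{(1-\gamma)/6}$. Soft policies cannot extend this period in the worst case, because they leave a pure prior unchanged. Dynamic schedules improve the worst-case number of prior updates by at most a constant factor. Our hard games grow as $\gamma\to1$. The threshold for a fixed number of states, and the threshold for asynchronous updates, remain open.

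## Appendix A: Blocks and Couplings

We use the constants
$$\sigma^2=\frac{\pi^2}3,\qquad\kappa=\frac{\sqrt{2\delta}}\sigma,\qquad\Lambda=\frac{2\kappa}\delta=\frac2{h_\star}.$$
"Small" means smaller than a positive constant that depends only on $\varepsilon$.

### A.1 One Block of Updates

**Lemma 4.** *Let $F$ be affine with linear part $Z$, and let $x_{t+1}=x_t+\alpha_t(Fx_t-x_t)$ for $0\le t<M$. Let $X$ be a sum of independent Bernoulli variables with means $\alpha_t$. Put $p_l=\mathbb P(X>l)$ and $\varphi(z)=\sum_{l\ge0}p_lz^l$. Then $x_M=x_0+\varphi(Z)(Fx_0-x_0)$.*

*Proof.* Step $j$ multiplies the residual by $(1-\alpha_j)I+\alpha_jZ$. So the formula holds with the polynomial $\sum_t\alpha_t\prod_{j<t}(1-\alpha_j+\alpha_jz)$ in place of $\varphi$. After multiplication by $z-1$, both polynomials telescope to $\mathbb Ez^X-1$. ∎

We say that $X$ has *staleness* $h$ if either $X\sim{\rm Bin}(M,\alpha)$ and $h=\alpha(M-1)$, or $X\sim{\rm Poisson}(h)$ and $h>0$. Define $p_l$ and $\varphi$ as above, and write $p=p_0$. In both cases, elementary estimates give
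$$(1-\tfrac h2)\,\mathbb EX\le p\le\mathbb EX,\qquad\mathbb P(X=2)\ge\tfrac h2\,\mathbb P(X=1),\qquad\mathbb P(X=1)\ge(1-h)p.\tag{2}$$
If $h>0$, then also $p\le\mathbb EX\le2h$. The *block map* is
$$\Psi(Q)=Q+\varphi(\gamma P_\rho)(\mathcal BQ-Q),\qquad\rho=\Gamma_{\rm Nash}Q.\tag{3}$$
For binomial $X$, Lemma 4 shows that $\Psi$ is $M$ steps of (1) with $\pi_t=\rho$. For either law, $1+(z-1)\varphi(z)=\mathbb Ez^X$. Hence, on any set where $\rho$ is constant, $\Psi$ is affine and contracts by the factor $\mathbb E\gamma^X<1$.

### A.2 Coupling Two Iterates

Let $p\in(0,1/2]$, and let $G$ be geometric with $\mathbb P(G=j)=p(1-p)^{j-1}$ for $j\ge1$. For an integer $m\ge1$, put
$$u=pm,\qquad q=1-(1-p)^m,\qquad\text{so that}\quad e^{-2u}\le1-q\le e^{-u}.$$
Let $G_m$ have the law of $G$ conditioned on $G\le m$.

Suppose a two-sided sequence, bounded as $k\to-\infty$, satisfies $x_{k+1}=(1-p)x_k+pz_k$. Unrolling the recursion gives
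$$x_l=\mathbb Ez_{l-G},\qquad x_{l+m}-x_l=q\,\mathbb E\,[z_{l+m-G_m}-z_{l-G}].\tag{4}$$
This holds for every coupling of $G_m$ and $G$. The indices on the right differ by $m'=m-G_m+G\ge1$. Using an independent coin, let $U=pm'$ with probability $q$, and $U=0$ otherwise.

**Lemma 5.** *For every coupling,*
$$\mathbb EU=u,\qquad\mathbb E(U-u)_+^3\le6q,\qquad\mathbb E|U-u|^3\le14.$$
*The variance of $U$ is largest for the antithetic coupling, and this largest variance tends to $\sigma^2$ as $p\to0$ and $u\to\infty$.*

*Proof.* By memorylessness, $\mathbb EG=q\,\mathbb EG_m+(1-q)(m+\mathbb EG)$. This gives $q\,\mathbb Em'=m$.

Next, $\mathbb E(pG_m)^3\le\mathbb E(pG)^3=6-6p+p^2\le6$. The variable $U-u$ equals $pG-pG_m$ with probability $q$ and $-u$ otherwise. Both moment bounds follow, since $u^3e^{-u}\le2$.

The variance is $(1-q)u^2+q\,\mathbb E(pG-pG_m)^2$. For fixed marginals, the expected product of two variables is smallest when they are oppositely ordered (the Hoeffding–Fréchet inequality). This antithetic coupling is
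$$G=\left\lceil\frac{\log\zeta}{\log(1-p)}\right\rceil,\qquad G_m=\left\lceil\frac{\log(1-q\zeta)}{\log(1-p)}\right\rceil,$$
with $\zeta$ uniform on $(0,1)$. In the stated limit, $pG\to-\log\zeta$ and $pG_m\to-\log(1-\zeta)$. These variables are dominated by $1-\log\zeta$ and $1-\log(1-\zeta)$. The variance therefore tends to
$$\int_0^1\log^2\frac\zeta{1-\zeta}\,d\zeta=\frac{\pi^2}3,$$
the variance of the standard logistic distribution. ∎

## Appendix B: Convergence below the Threshold

We first bound the residual that errors of a given size can sustain.

**Lemma 6.** *Fix $\varepsilon\in(0,1/4]$, let $\delta$ and $p$ be small, and put $\nu=1-\varepsilon p\delta$. Let $\mathcal B$ be any $\gamma$-contraction, and suppose*
$$x_{k+1}=x_k+p(r_k+w_k),\qquad r_k=\mathcal Bx_k-x_k\qquad(k\ge0).$$
*Let $W_0\ge\|r_0\|$ and $\nu W_j\le W_{j+1}\le W_j$ for all $j\ge0$. If $\|w_j\|\le W_j$ for $0\le j<k$, then $\|r_k\|\le(1+3\varepsilon)\Lambda W_k$.*

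*Proof.* Use the antithetic coupling. By Lemma 5, there is $u_0=u_0(\varepsilon)$ such that ${\rm Var}\,U\ge\sigma^2/(1+\varepsilon)$ when $u\ge u_0$ and $p$ is small. Set
$$b=2+3\varepsilon,\qquad D=6e^{2u_0},\qquad\bar\kappa=(1+\varepsilon)\kappa,\qquad\psi(u)=1-e^{-\bar\kappa u},$$
$$\omega(m)=\frac b\delta\,\psi(pm)+D\big(1-(1-p)^m\big).$$

*Step 1: an inequality for $\omega$.* We have
$$\psi(u)-\gamma\mathbb E\psi(U)=\delta\psi(u)+\gamma e^{-\bar\kappa u}\big(\mathbb Ee^{-\bar\kappa(U-u)}-1\big).$$
This is nonnegative by Jensen's inequality. For $u\ge u_0$, Lemma 5 and the bound $e^{-x}\ge1-x+x^2/2-x^3/6$ give
$$\mathbb Ee^{-\bar\kappa(U-u)}-1\ge(1+\varepsilon)\delta-\bar\kappa^3\ge\delta/\gamma.$$
Hence $\psi(u)-\gamma\mathbb E\psi(U)\ge\delta$ for $u\ge u_0$.

For the second part of $\omega$, use $m'\le m+G-1$ and $\mathbb E(1-p)^{G-1}=1/(2-p)$ to get
$$q-\gamma q\,\mathbb E\big[1-(1-p)^{m'}\big]\ge q\,\mathbb E(1-p)^{m'}\ge\tfrac12q(1-q).$$
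For $u<u_0$, the right side times $D$ is at least $3q\ge bq$. Thus $\omega(m)-\gamma q\,\mathbb E\omega(m')\ge bq$ for every $m\ge1$.

Also $\mathbb E\nu^{-G}=1/(1-\varepsilon\delta)$. As $\delta\to0$, the product $(1+\sup\omega)\,\mathbb E(\nu^{-G}-1)$ therefore tends to $b\varepsilon<3\varepsilon=b-2$. For small $\delta$ we conclude that
$$q\,\mathbb E\big[\gamma\nu^{-G}\omega(m')+1+\nu^{-G}\big]\le\omega(m)\qquad(m\ge1).\tag{5}$$

*Step 2: distances between iterates.* For $j<0$, put $x_j=x_0$, $w_j=-r_0$ and $W_j=W_0$. Then (4) holds with $z_j=\mathcal Bx_j+w_j$, and $W_{l-G}\le\nu^{-G}W_l$ for all $l$. We claim that
$$\|x_{l+m}-x_l\|\le W_l\,\omega(m)\qquad\text{whenever } l+m\le k.$$
The left side vanishes if $l+m\le0$. Otherwise, induction on $l+m$, together with (4) and (5), gives
$$\|x_{l+m}-x_l\|\le q\,\mathbb E\big[\gamma W_{l-G}\,\omega(m')+W_l+W_{l-G}\big]\le W_l\,\omega(m).$$

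*Step 3: the residual.* By (4), $r_k=\mathbb E[\mathcal Bx_k-\mathcal Bx_{k-G}-w_{k-G}]$. For $m=1$ we have $q=p$ and $m'=G$. Step 2 and (5) give
$$\|r_k\|\le W_k\,\mathbb E\big[\gamma\nu^{-G}\omega(G)+\nu^{-G}\big]\le W_k\,\omega(1)/p.$$
Finally, for small $\delta$,
$$\omega(1)/p\le b\bar\kappa/\delta+D=(1+\tfrac32\varepsilon)(1+\varepsilon)\Lambda+D\le(1+3\varepsilon)\Lambda.\qquad∎$$

**Proposition 7.** *Fix $\varepsilon\in(0,1)$. Let $\delta$ be small, and let $X$ have staleness $0<h\le(1-\varepsilon)h_\star$. If $Q^{k+1}=\Psi(Q^k)+\xi_k$ and $\xi_k\to0$, then $Q^k\to Q^\star$. If all $\xi_k$ vanish, then*
$$\|Q^k-Q^\star\|\le\frac{2(1+3\varepsilon/4)\Lambda}\delta\,\Big(1-\frac{\varepsilon p\delta}4\Big)^k\,\|Q^0-Q^\star\|.$$

*Proof.* We apply Lemma 6 with $\varepsilon/4$ in place of $\varepsilon$; note that $p\le2h$ is small. Separate the term $l=0$ of $\varphi$ in (3). Since $\sum_lp_l=\mathbb EX$, the remaining error satisfies
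$$\|w_k\|\le\eta\|r_k\|+\frac{\|\xi_k\|}p,\qquad\eta=\frac{\mathbb EX-p}p\le\frac h{2-h},$$
by (2). For small $\delta$,
$$c:=\eta\,(1+3\varepsilon/4)\Lambda\le\frac{1-\varepsilon/4}{1-h_\star/2}<1.$$
Define
$$W_k=\max\left\{\nu^k\|r_0\|,\ \sup_{j\ge0}\frac{\nu^{(k-j)_+}\|\xi_j\|}{p(1-c)}\right\}.$$
Then $\nu W_k\le W_{k+1}\le W_k$ and $W_k\to0$. If $\|w_j\|\le W_j$ for all $j<k$, Lemma 6 gives $\|r_k\|\le(1+3\varepsilon/4)\Lambda W_k$. Hence $\|w_k\|\le cW_k+(1-c)W_k=W_k$. By induction, the residual bound holds for all $k$. Both claims now follow from $\|Q^k-Q^\star\|\le\|r_k\|/\delta$ and $\|r_0\|\le2\|Q^0-Q^\star\|$. ∎

## Appendix C: Construction of the Hard Games

We first show how to build a game with prescribed matrix-game values and equilibrium transitions at finitely many points. A rotation then gives lower bounds of the right order. A finer construction gives the constant.

### C.1 Games with Prescribed Priors

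For $x\in\mathbb R^{\mathcal S}$, write $Q[x]=\mathcal R+\gamma\mathcal Tx$. The next lemma is a finite, strict variant of the minimax representation of monotone nonexpansive maps (see [14]), in which the equilibrium transitions are also prescribed.

**Lemma 8.** *Let $J$ be finite. For $k\in J$, let $x_k,y_k\in\mathbb R^{\mathcal S}$, and let $P_k$ be a stochastic matrix on $\mathcal S$. Suppose*
$$y_j(s)-y_k(s)<\gamma\max_{s'}\,(x_j-x_k)(s')\qquad\text{for all } s \text{ and all } j\ne k.\tag{6}$$
*Then there is a game with both action sets equal to $J$ such that, for all $s$ and $k$, the pair $(k,k)$ is a strict saddle point of $Q[x_k](s)$ with value $y_k(s)$. In this game, for every $X$,*
$$\Psi(Q[x_k])=Q\big[x_k+\varphi(\gamma P_k)(y_k-x_k)\big].\tag{7}$$

*Proof.* At state $s$, give the pair $(k,k)$ the transition law $P_k(s,\cdot)$ and the reward $y_k(s)-\gamma(P_kx_k)(s)$. For $j\ne k$, let $(j,k)$ lead to a state $s'$ that maximizes $x_j-x_k$. By (6), we can choose its reward $R$ so that
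$$y_j(s)-\gamma x_j(s')<R<y_k(s)-\gamma x_k(s').$$
Then $Q[x_j](s,j,k)>y_j(s)$ and $Q[x_k](s,j,k)<y_k(s)$. These are the strict saddle inequalities.

A strict saddle point is the unique equilibrium, since every optimal strategy must be a best response to it. Hence the prior $\rho$ at $Q[x_k]$ plays $(k,k)$ at every state. Equation (7) follows from $\mathcal BQ[x_k]=Q[y_k]$ and $P_\rho\mathcal T=\mathcal TP_k$. ∎

### C.2 A Rotating Family

Assume $\delta\le10^{-4}$. Let $n=4\lceil\delta^{-1/2}\rceil$, $\theta=2\pi/n$ and $\mathcal S=\mathbb Z_n$. For $A\in\mathbb C$, put $V_A(s)={\rm Re}(Ae^{\mathrm i\theta s})$.

A circulant stochastic matrix $P$ satisfies $\gamma PV_A=V_{\lambda A}$, where $\lambda=\gamma\sum_jP(0,j)e^{\mathrm i\theta j}$. As $P$ ranges over the strictly positive such matrices, $\lambda$ ranges over the interior $\Omega$ of the regular polygon with vertices $\gamma e^{\mathrm i\theta j}$. This set contains
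$$z=-\mathrm i/2\qquad\text{and}\qquad\lambda_0=\gamma^2e^{\mathrm i\theta}.$$
Let $P'$ be a matrix that corresponds to $z$.

Given $\lambda\in\Omega$ and a finite set $J\subset\mathbb C$, take $x_A=V_A$, $y_A=V_{\lambda A}$ and $P_A=P'$ for $A\in J$. For $A\ne B$, the vector $V_{A-B}$ is nonconstant, so any average of it with positive weights is below its maximum. Thus (6) holds, and Lemma 8 gives a game in which
$$\Psi(Q[V_A])=Q[V_{\mu(\lambda)A}]\quad(A\in J),\qquad\mu(\lambda)=1+(\lambda-1)\varphi(z).\tag{8}$$

**Lemma 9.** *For every $X$ of staleness $h$, we have $|\mu(\lambda_0)|\ge1-4\delta p$. If $h\ge100\sqrt\delta$, then $|\mu(\lambda_0)|>1$.*

*Proof.* Since $\frac\pi4\sqrt\delta\le\theta\le\frac\pi2\sqrt\delta$, we have $0\le1-{\rm Re}\,\lambda_0\le4\delta$ and ${\rm Im}\,\lambda_0\ge\sqrt\delta/3$. The $p_l$ are nonincreasing, so the alternating series bounds give
$$0\le{\rm Re}\,\varphi(z)\le p,\qquad-{\rm Im}\,\varphi(z)\ge\frac{p_1}2-\frac{p_3}8\ge\frac{3p_1}8.$$
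By (2), $p_1\ge\frac h2(p-p_1)$, that is, $p_1\ge ph/(2+h)$. Therefore
$${\rm Re}\,\mu(\lambda_0)\ge1+p\left(\frac{\sqrt\delta}8\cdot\frac h{2+h}-4\delta\right).$$
If $h\ge100\sqrt\delta$, then $h/(2+h)\ge100\sqrt\delta/3>32\sqrt\delta$, and the bracket is positive. ∎

### C.3 An Extremal Periodic Sequence

The next lemma shows that the constant $\Lambda$ in Lemma 6 cannot be improved. Its states come in pairs $\{s,\bar s\}$. We call a vector $v$ *odd* if $v(\bar s)=-v(s)$ for all $s$.

**Lemma 10.** *Fix $\varepsilon\in(0,1/4]$, and let $\delta$ and $p$ be small. There are $N\ge2$, a finite paired set $\mathcal S$, and odd vectors $x_k,y_k,w_k$, indexed by $k\in\mathbb Z_N$, that satisfy (6) and, for all $k$,*
$$x_{k+1}=(1-p)x_k+p(y_k+w_k),\qquad\|w_k\|\le1,\qquad\max_s\,(y_k-x_k)(s)\ge(1-4\varepsilon)\Lambda.$$

*Proof.* By Lemma 5, there is $u_0=u_0(\varepsilon)$ such that, for $u\ge u_0$ and small $p$, we have $q\ge1-\varepsilon$ and ${\rm Var}\,U\le(1+\varepsilon)\sigma^2$ under every coupling. Put
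$$u_1=u_0+6,\qquad L=(1-3\varepsilon)\Lambda,\qquad\chi(t)=e^{-\kappa(t-u_1)_+},\qquad g(u)=L\int_0^u\chi(t)\,dt.$$
The function $g$ is bounded, increasing and concave. Note that $L\delta/\kappa=L\kappa\sigma^2/2=2(1-3\varepsilon)$ and $L\kappa\le12/\pi^2<2$.

*Step 1: an inequality for $g$.* We claim that, for every $m\ge1$ and every coupling,
$$g(u)-\gamma\mathbb Eg(U)\le2(1-\varepsilon)q.\tag{9}$$
Let $\Delta=g(u)-\mathbb Eg(U)$, which is nonnegative by Jensen's inequality. The left side of (9) is at most $\delta g(u)+\Delta$.

Suppose $u\ge u_0$. We have $|g''|\le L\kappa\chi$ almost everywhere, and $\chi$ is $\kappa$-Lipschitz. Taylor's formula and Lemma 5 give
$$\Delta\le\frac{L\kappa}2\Big((1+\varepsilon)\sigma^2\chi(u)+14\kappa\Big).$$
Moreover, $\delta g(u)\le\delta Lu_1+(L\delta/\kappa)(1-\chi(u))$. The sum of these bounds is at most $2(1-3\varepsilon)(1+\varepsilon)+O_\varepsilon(\sqrt\delta)$. For small $\delta$, this is at most $2(1-\varepsilon)^2\le2(1-\varepsilon)q$.

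Suppose $u<u_0$. Then $g(u)=Lu=\mathbb E[LU]$, so
$$\Delta=\mathbb E[LU-g(U)]\le\frac{L\kappa}2\,\mathbb E(U-u-6)_+^2\le\frac16\,\mathbb E(U-u)_+^3\le q.$$
Since $q\ge u/(1+u)$, we also have $\delta g(u)\le\delta L(1+u_0)q\le q/2$ for small $\delta$. This proves (9).

*Step 2: one sequence for each lag.* Let $N$ be a large multiple of four. Let $d(j,k)=g(p\,{\rm dist}(j,k))$, where dist is the cyclic distance on $\mathbb Z_N$. This is a metric because $g$ is increasing and concave with $g(0)=0$.

Fix $1\le m\le N/2$. Kantorovich–Rubinstein duality [15] states that, on a finite metric space, the least expected distance over couplings of two laws equals the largest difference of the means of a 1-Lipschitz function. It gives a $\gamma$-Lipschitz function $y^m$ on $(\mathbb Z_N,d)$ and a coupling such that
$$\mathbb E\big[y^m_{m-G_m}-y^m_{-G}\big]=\gamma\,\mathbb E\,d(m-G_m,-G).$$
Here a coupling of the residues modulo $N$ is lifted to $(G_m,G)$ by drawing $G$ conditionally on its residue.

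If $G\le N/4$, then $m'\le3N/4$. The cyclic distance is then either $m'$ or at least $N/4$. Therefore
$$\mathbb E\,d(m-G_m,-G)\ge\mathbb Eg(pm')-\big(g(\infty)-g(pN/4)\big)-g(\infty)\,\mathbb P(G>N/4).$$
The last two terms tend to zero as $N\to\infty$, uniformly in $m$ and in the coupling.

Let $w^\circ$ be the $N$-periodic sequence equal to $1$ on $[0,N/2)$ and to $-1$ on $[-N/2,0)$. Then
$$\mathbb E\big[w^\circ_{m-G_m}-w^\circ_{-G}\big]\ge2-2\,\mathbb P(G>N/2).$$
Define $x^m_k=\mathbb E[y^m_{k-G}+w^\circ_{k-G}]$. This sequence is $N$-periodic and satisfies the required recursion. By (4) and (9), for $N$ large enough and all $1\le m\le N/2$,
$$x^m_m-x^m_0\ge\gamma\,\mathbb Eg(U)+(2-\varepsilon)q>g(pm).\tag{10}$$

*Step 3: all shifts and signs.* Let the states be the triples $(m,i,\pm)$ with $1\le m\le N/2$ and $i\in\mathbb Z_N$, paired by sign. At the state $(m,i,\pm)$, let $(x_k,y_k,w_k)$ take the value $\pm(x^m_{k-i},y^m_{k-i},w^\circ_{k-i})$.

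Let $j\ne k$ have cyclic distance $m$. Apply (10) at the state $(m,k,+)$ if $j\equiv k+m$, and at $(m,j,-)$ otherwise. This gives
$$\max_s\,(x_j-x_k)(s)>d(j,k).$$
Since $\|y_j-y_k\|\le\gamma d(j,k)$, condition (6) follows. Finally, $y_k-x_k=(x_{k+1}-x_k)/p-w_k$. Its largest entry is at least $g(p)/p-1=L-1\ge(1-4\varepsilon)\Lambda$. ∎

### C.4 Cycles above the Threshold

**Proposition 11.** *Fix $\varepsilon\in(0,1)$. Let $\delta$ be small, and let $X$ have staleness $h\ge(1+\varepsilon)h_\star$. There are a game, an $N\ge2$ and Q-functions $Q^k$, $k\in\mathbb Z_N$, such that $\Psi(Q^k)=Q^{k+1}$ and $(k,k)$ is a strict saddle point of $Q^k$ at every state.*

*Proof.* First suppose $h\ge100\sqrt\delta$. In (8), we have $|\mu(z)|=|\mathbb Ez^X|<1$, while $|\mu(\lambda_0)|>1$ by Lemma 9. So $\mu$ is a nonconstant affine function, and $\mu(\Omega)$ is an open convex set that meets the unit circle. Choose $\lambda\in\Omega$ such that $\mu(\lambda)$ is a root of unity of order $N\ge2$. Take $J$ to be the set of its powers, and label $\mu(\lambda)^k$ by $k$. Then (8) gives the cycle.

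Now suppose $h<100\sqrt\delta$, so that $p\le2h$ is small. Apply Lemma 10 with $\varepsilon/10$ in place of $\varepsilon$, and put $r_k=y_k-x_k$. By Lemma 8, it suffices to find stochastic matrices $P_k$ with
$$\sum_{l\ge1}p_l(\gamma P_k)^lr_k=p\,w_k.\tag{11}$$
Indeed, (7) then gives $\Psi(Q[x_k])=Q[x_{k+1}]$.

Fix $k$. Let $s_+$ maximize $r_k$, and put $\ell=r_k(s_+)$. For $t\in[-1,1]$, define
$$\Phi(t)=\frac\ell p\sum_{l\ge1}p_l\gamma^lt^{l-1}.$$
The sum is at least $\gamma(p_1-p_2)=\gamma\,\mathbb P(X=2)$; for $t<0$ this is the alternating series bound. By (2), for small $\delta$,
$$\Phi(t)\ge\gamma\ell\,\frac h2(1-h)\ge\gamma\,(1-0.4\varepsilon)(1+\varepsilon)(1-100\sqrt\delta)\ge1.$$
The intermediate value theorem gives $t\in[-1,1]$ with $t\Phi(t)=w_k(s_+)$. The vector $c=w_k/\Phi(t)$ is odd, with $\|c\|\le1$ and $c(s_+)=t$.

Let $P_k$ move from $s$ to $s_+$ with probability $(1+c(s))/2$, and to $\bar s_+$ otherwise. Then $P_kv=v(s_+)\,c$ for every odd $v$. Hence $P_k^lr_k=\ell\,t^{l-1}c$ for $l\ge1$, and the left side of (11) equals $p\,\Phi(t)\,c=p\,w_k$. ∎

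## Appendix D: Proofs of the Theorems

In both the expected and the sampled iteration, $\|Q_t\|\le\max\{\|Q_0\|,\|\mathcal R\|/\delta\}$. Since the scores are bounded, it follows that
$$\Gamma_1(Q_t,\pi_t)-\Gamma_1(Q_t,\rho)=O(\beta_t).\tag{12}$$
If $\rho$ is pure, then $\pi_t=\rho$ and this difference is zero.

**Proof of Theorem 1.** (a) If $M=1$, then by (12) the iteration applies the contraction $(1-\alpha)I+\alpha\mathcal B$ with vanishing errors, so it converges to $Q^\star$. If $M\ge2$, then (12) gives $Q_{(k+1)M}=\Psi(Q_{kM})+\xi_k$ with $\xi_k\to0$. Proposition 7 gives $Q_{kM}\to Q^\star$. Within block $k$, the iterate moves by at most $\alpha M\|\mathcal BQ_{kM}-Q_{kM}\|+o(1)$, which tends to zero.

(b) Take the game of Proposition 11. Choose $c>0$ so that $(k,k)$ remains a strict saddle point throughout the closed ball of radius $c$ around $Q^k$, for each $k$. These $N$ balls are disjoint. On each of them the prior is pure and constant, so a block of (1) equals $\Psi$ and contracts by $\mathbb E\gamma^X$. Every $Q_0$ in the ball around $Q^0$ is therefore attracted to the cycle.

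The priors run through the $N$ pairs $(k,k)$ forever. If all of these were Nash equilibria, each would satisfy $\Gamma_1(Q^\star,\rho)=Q^\star$. Every step would then contract toward $Q^\star$, which is impossible on a nonconstant cycle. ∎

**Proof of Theorem 2.** (a) Let $\mu_M$ be the value of $\mu(\lambda_0)$ for $X\sim{\rm Bin}(M,\alpha)$. If $\alpha(M-1)\ge100\sqrt\delta$, then $|\mu_M|>1$ by Lemma 9. Otherwise $p\le\alpha M\le\alpha+100\sqrt\delta$. In both cases,
$$|\mu_M|\ge1-4\delta(\alpha+100\sqrt\delta)\ge e^{-800\delta(\alpha+\sqrt\delta)}.$$

Use the game of Section C.2 with $\lambda=\lambda_0$. Let $J$ consist of $0$, $1$, and all products $\mu_{M_1}\cdots\mu_{M_K}$ with $M_1+\dots+M_K\le T$. Since $\mathcal BQ[0]=Q[0]$, we have $Q^\star=Q[0]$. Start from $Q_0=Q[V_1]$, so that $\|Q_0-Q^\star\|\le1$.

Any schedule divides the first $t\le T$ steps into blocks of lengths $M_1,\dots,M_K$, where the last block is cut off at time $t$. By induction and (8), every prior is pure, and $Q_t=Q[V_A]$ with $A=\mu_{M_1}\cdots\mu_{M_K}$. At a diagonal action pair, $Q_t-Q^\star$ equals $\gamma P'V_A=V_{zA}$. Since $4$ divides $n$, we have $\|V_{zA}\|\ge|zA|/\sqrt2\ge|A|/3$. This proves the bound, and the case $t=0$ shows that $Q_0\ne Q^\star$.

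(b) The choice of $M$ gives $\alpha M\ge\max\{\alpha,h_\star/2\}\ge(\alpha+\sqrt\delta)/3$. If $M=1$, each step contracts by $1-\alpha\delta$, which suffices. Otherwise, apply Proposition 7 with $\varepsilon=1/2$. Its prefactor is $11\Lambda/(4\delta)\le5\delta^{-3/2}$. By (2), $p\ge\alpha M/2$, so $p\delta/8\ge\delta(\alpha+\sqrt\delta)/50$. ∎

**Proof of Theorem 3.** Let $\Psi$ be the block map for $X\sim{\rm Poisson}(\tau)$, and put $\xi_k=Q_{t_{k+1}}-\Psi(Q_{t_k})$. Let $\bar\alpha_k$ and $\bar\beta_k$ be the largest learning rate and inverse temperature in block $k$. The learning rates in this block sum to a number in $[\tau,\tau+\bar\alpha_k]$. The constants $C$ below do not depend on the learning rates.

Let $Y_t$ be the sum, over $j<t$, of $\alpha_j$ times the difference between the sampled and the expected backup. This is a martingale whose increment at step $j$ is bounded by $C\alpha_j$. It converges almost surely, and Doob's inequality gives $\mathbb E\sup_t\|Y_t\|^2\le C\sum_t\alpha_t^2$.

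Compare block $k$ with the noiseless run from $Q_{t_k}$ that uses $\pi_t=\rho$. By (12) and the discrete Grönwall inequality, the two runs differ throughout the block by at most
$$C\Big(\max_{t_k\le t\le t_{k+1}}\|Y_t-Y_{t_k}\|+\bar\beta_k\Big).$$
Lemma 4 describes the noiseless run through a Bernoulli sum $X_k$. A Bernoulli and a Poisson variable of mean $\alpha_t$ can be coupled at expected distance $2(e^{-\alpha_t}-1+\alpha_t)\le\alpha_t^2$. Summing these couplings over the block gives
$$\sum_l\big|\mathbb P(X_k>l)-\mathbb P(X>l)\big|\le\mathbb E|X_k-X|\le(\tau+2)\bar\alpha_k.$$
Consequently,
$$\|\xi_k\|\le C\Big(\max_{t_k\le t\le t_{k+1}}\|Y_t-Y_{t_k}\|+\bar\alpha_k+\bar\beta_k\Big).\tag{13}$$
When the prior is pure, the term $\bar\beta_k$ is absent and $C$ does not depend on the scores.

(a) By (13), $\xi_k\to0$ almost surely. Proposition 7 gives $Q_{t_k}\to Q^\star$. The noiseless run moves by at most $(\tau+1)\|\mathcal BQ_{t_k}-Q_{t_k}\|$ within a block, so the comparison above gives $Q_t\to Q^\star$.

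(b) Take the game of Proposition 11 for this $X$, choose the radius $c$ as in the proof of Theorem 1(b), and start from $Q^0$. On each ball, $\Psi$ contracts by $\mathbb E\gamma^X=e^{-\delta\tau}$. With $C$ as in (13), consider the event
$$C\Big(2\sup_t\|Y_t\|+\sup_t\alpha_t\Big)\le(1-e^{-\delta\tau})\,c.$$
On this event, induction shows that $Q_{t_k}$ lies in the ball around $Q^k$ for every $k$. The balls are closed and disjoint, so $Q_t$ does not converge. The left side above has second moment $O(\sum_t\alpha_t^2)$. By Markov's inequality, the event fails with probability $O(\sum_t\alpha_t^2)$. ∎
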